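# A Short Proof of Exponential Convergence for a Networked SIR Epidemic with Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Leung, Sundaram, and Paré state that every trajectory of their networked SIR model with opinion dynamics converges to a disease-free equilibrium exponentially fast. We give a short proof of this theorem at full strength. A weighted time integral of the infected states provides an exponentially decaying upper bound, so no eigenvalue or reproduction number is needed. The proof keeps the model's positive lower bounds on the transmission and recovery rates, and drops its connectivity assumptions. We also examine their theorem on peak infection times. For a strongly connected transmission network, with some initial infection and susceptibles in every community, the effective reproduction number equals one at each peak. The further claim that it crosses one from above is false in general, and we prove it when no opinion has a negative derivative at the peak.

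## I. Introduction

An epidemic changes what people believe about a disease, and those beliefs change how quickly it spreads. She, Leung, Sundaram, and Paré [1] describe this feedback by coupling a networked Susceptible-Infected-Recovered (SIR) model with opinion dynamics. Their analysis leads to one concluding result, [1, Thm. 2]: every trajectory approaches a disease-free equilibrium exponentially fast. It is easy to see that the infection vanishes. The difficulty is the rate, since a trajectory might approach the epidemic threshold and decay slowly.

Rates are well understood for models without opinions. In [2], the authors obtain exponential decay below the threshold by weighting the infected states with a dominant eigenvector, and [3] treats discrete time. The closest complete argument is that of [4, Lemma 3.3 and Sec. 3.3], for a heterogeneous SEIR model. It takes a principal eigenfunction at the limit state, shows by contradiction that the limiting reproduction number is below one, and transfers this bound to large finite times. It relies on irreducibility and on coefficients that decrease in time. Further, [5] studies multiple peaks in networked SIR models, and [6, Prop. 1] proves convergence, without a rate, for state-dependent transmission.

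With opinions, the coefficients need not decrease. The only earlier argument that we know for the coupled model is the one in [1]. It passes through four spectral lemmas, a proposition, three corollaries, and a theorem on peak infection times. It also needs a worst-case reproduction number to fall below one, which does not always happen (Example 1).

Our main contribution is a direct proof of [1, Thm. 2] that uses none of these results. We show that the opinions can fall by at most $e^{-\tau}$ after time $\tau$, and then integrate the infection equation once. Compared with the method of [4], this removes the limiting operator, its eigenvector, the perturbation step, and irreducibility. Two underlying ideas are not new. The principle that extinction and monotonicity together force exponential decay appears in [4]. Certifying the stability of a positive system $\dot x=Mx$ by a positive vector $v$ with $Mv$ negative is standard [7], and for a constant stable matrix one may take $v=\int_0^\infty x\,dt$ along a positive solution. What we add is the bound on the opinions and a weight that makes such an integral work for the coupled model.

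The other theorem of that paper, [1, Thm. 1], concerns peak infection times and is false as stated (Example 2). We prove its threshold identity, and we recover its remaining assertions under an additional hypothesis.

Section II recalls the model. Section III-A contains the whole convergence proof, and Sections III-B and III-C treat the reproduction number and the peaks. Section IV gives the two examples, and Section V concludes.

### Notation

Inequalities between vectors or matrices are entrywise, and $u\gg w$ means $u_i>w_i$ for all $i$. The all-ones vector is $\mathbf 1$. The spectral radius and spectral abscissa are $\rho(\cdot)$ and $\sigma(\cdot)$. A square matrix is *Metzler* if its off-diagonal entries are nonnegative.

## II. Modeling and Problem Formulation

The model of [1] has $n$ communities. Community $i$ has a susceptible proportion $s_i$, an infected proportion $x_i$, and an opinion $o_i$ about the severity of the disease. Its recovered proportion is $1-s_i-x_i$. Let $\mathcal N_i$ be its set of in-neighbors in the transmission graph $\mathcal G$, and let $\bar a_{ij}\ge0$ be the weights of the opinion graph. The dynamics are

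$$
\begin{aligned}
\dot s_i&=-s_i\sum_{j\in\mathcal N_i}\big(\beta_{ij}-(\beta_{ij}-\beta_{\min})o_i\big)x_j,\\
\dot x_i&=-\dot s_i-\big(\gamma_{\min}+(\gamma_i-\gamma_{\min})o_i\big)x_i,\\
\dot o_i&=1-s_i-o_i+\sum_{j\ne i}\bar a_{ij}(o_j-o_i).
\end{aligned}
$$

A higher opinion thus slows transmission and speeds up recovery. We address two problems:

1. prove that every trajectory converges exponentially fast;
2. determine what a peak infection time implies about the effective reproduction number.

## III. Main Results

Let $B$ and $B_{\min}$ have $(i,j)$ entries $\beta_{ij}$ and $\beta_{\min}$, respectively, when $j\in\mathcal N_i$, and zero otherwise. Put $G=\operatorname{diag}(\gamma_i)$, $G_{\min}=\gamma_{\min}I$, $\tilde S=\operatorname{diag}(s)$, $\tilde O=\operatorname{diag}(o)$, and

$$
B(o)=B-\tilde O(B-B_{\min}),\qquad G(o)=G_{\min}+(G-G_{\min})\tilde O .
$$

Let $\bar L$ be the Laplacian of the opinion graph, so that $-\bar L$ is Metzler and $\bar L\mathbf 1=0$. The matrix $\bar L+I$ is strictly diagonally dominant, hence invertible. With $M(t)=\tilde S(t)B(o(t))-G(o(t))$, the model reads

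$$
\dot s=-\tilde SB(o)x,\qquad \dot x=M(t)x,\qquad \dot o+(\bar L+I)o=\mathbf 1-s. \tag{1}
$$

**Assumption 1.** We have $\gamma_i\ge\gamma_{\min}>0$ and $\beta_{ij}\ge\beta_{\min}>0$ for all $i$ and all $j\in\mathcal N_i$. The initial state lies in

$$
\Delta=\{(s,x,o):\ s\ge0,\ x\ge0,\ s+x\le\mathbf 1,\ 0\le o\le\mathbf 1\}.
$$

This is [1, Assumption 1] without the strong connectivity of the two graphs. It is in force throughout.

### A. Convergence to Equilibrium

The first two lemmas are standard. For the limit argument in the second, compare [4, Lemma 3.2].

**Lemma 1.** *Let $N(t)$ be continuous and Metzler, and let $u,w$ be continuously differentiable, for $t\ge a$. If $u(a)\le w(a)$ and $\dot u-Nu\le\dot w-Nw$, then $u(t)\le w(t)$ for all $t\ge a$.*

*Proof.* On a compact interval, choose $k$ with $N+kI\ge0$. For $t\ge\tau$, the transition matrix of $N$ is $e^{-k(t-\tau)}$ times the Peano–Baker series of $N+kI$, so it is nonnegative. Apply variation of constants to $w-u$. ∎

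**Lemma 2.** *The solution of (1) exists and stays in $\Delta$ for all $t\ge0$. Moreover, $s(t)$ is nonincreasing, with a limit $s_e$, and $x(t)\to0$.*

*Proof.* By Nagumo's theorem [8, Ch. 4], a compact convex polyhedron is forward invariant under a smooth vector field that never points outward across a face. On $\Delta$, we have $\dot s_i=0$ if $s_i=0$, $\dot x_i\ge0$ if $x_i=0$, $\dot o_i\ge0$ if $o_i=0$, and $\dot o_i\le0$ if $o_i=1$. Also,

$$
\dot s\le0,\qquad \dot s+\dot x\le-\gamma_{\min}x\le0. \tag{2}
$$

Thus $\Delta$ is invariant and the solution is global. By (2), both $s$ and $s+x$ converge, so $x$ converges. If some $x_i$ had a positive limit, (2) would drive $s_i+x_i$ to $-\infty$. ∎

In particular, $M(t)$ is Metzler. The next lemma says that it is nonincreasing up to an exponentially small error. Fix $b\ge1$ with $B\le bB_{\min}$, and set $c=(b+1)\max_i\gamma_i$.

**Lemma 3.** *For $0\le\tau\le t$,*

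$$
(1-be^{-\tau})M(t)\le M(\tau)+ce^{-\tau}I. \tag{3}
$$

*Proof.* Put $h=t-\tau$ and $w(\theta)=o(\theta+h)+e^{-\theta}\mathbf 1$. Then $w(0)\ge o(0)$ and

$$
\dot w+(\bar L+I)w=\mathbf 1-s(\theta+h)\ge\mathbf 1-s(\theta).
$$

Lemma 1 gives $o\le w$, so $o(\tau)-o(t)\le e^{-\tau}\mathbf 1$. Together with $s(t)\le s(\tau)$, this yields

$$
\begin{aligned}
M(t)-M(\tau)&\le\tilde S(t)\big(B(o(t))-B(o(\tau))\big)+G(o(\tau))-G(o(t))\\
&\le e^{-\tau}\big(\tilde S(t)B+G\big)\\
&\le e^{-\tau}\big(bM(t)+cI\big).
\end{aligned}
$$

The last step uses $\tilde S(t)B\le b\tilde S(t)B(o(t))\le b(M(t)+G)$. ∎

Integrating (3) along the trajectory now proves [1, Thm. 2].

**Theorem 1.** *Under Assumption 1, every solution of (1) converges exponentially fast to an equilibrium $(s_e,0,o_e)$ with $o_e=(\bar L+I)^{-1}(\mathbf 1-s_e)$. That is, for each solution there are $C,\lambda>0$ such that*

$$
\|s(t)-s_e\|+\|x(t)\|+\|o(t)-o_e\|\le Ce^{-\lambda t},\qquad t\ge0.
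$$

*Proof.* Since $\dot x_i\ge-\gamma_ix_i$, an entry of $x$ that is once positive stays positive. Choose $a>\ln b$ such that each $x_i$ is either identically zero or positive on $[a,\infty)$. Let $z(\tau)=\exp(-ce^{-\tau})\,x(\tau)$. Since $z\to0$, there is $T>a$ with $z(T)\le z(a)/2$. Define

$$
v=\int_a^T(1-be^{-\tau})\,z(\tau)\,d\tau .
$$

The nonnegative vectors $v$, $z(a)$, and $x(T)$ have the same zero entries. We can therefore choose $\lambda\in(0,1)$ with $\lambda v\le z(a)/2$, and then $C_0>0$ with $x(T)\le C_0e^{-\lambda T}v$. For every $t\ge T$, multiplying (3) by $z(\tau)\ge0$ and integrating gives

$$
M(t)v\le\int_a^T\big(M(\tau)+ce^{-\tau}I\big)z(\tau)\,d\tau=z(T)-z(a)\le-\lambda v. \tag{4}
$$

Hence $w=C_0e^{-\lambda t}v$ satisfies $\dot w\ge M(t)w$, and Lemma 1 gives $0\le x(t)\le C_0e^{-\lambda t}v$ for $t\ge T$.

By (1), $\dot s=O(e^{-\lambda t})$, so $s-s_e=O(e^{-\lambda t})$. Finally, $d=o-o_e$ and $y=C_1e^{-\lambda t}\mathbf 1$ satisfy

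$$
\dot d+(\bar L+I)d=s_e-s,\qquad \dot y+(\bar L+I)y=(1-\lambda)y.
$$

For large $C_1$, Lemma 1 gives $\pm d\le y$ on $[0,\infty)$. Substitution in (1) shows that the limit is an equilibrium. ∎

The proof covers all of $\Delta$. This includes initial states with some $s_i(0)=0$, which [1, Assumption 1] allows and for which $M(t)$ is reducible even on a strongly connected network.

### B. Effective Reproduction Number

Following [1, Def. 1], let

$$
R_o(t)=\rho(K(t)),\qquad K(t)=G(o(t))^{-1}\tilde S(t)B(o(t)).
$$

The discussion of peaks in [1] requires an irreducible $M(t)$ and a nonzero infection. We make these requirements explicit.

**Assumption 2.** The graph $\mathcal G$ is strongly connected, $n\ge2$, $s(0)\gg0$, and $x(0)\ne0$.

Under this assumption,

$$
s(t)\gg0,\qquad x(t)\gg0,\qquad \dot s(t)\ll0\qquad\text{for all }t>0. \tag{5}
$$

The first inequality holds because $\dot s_i$ is a bounded multiple of $s_i$. If $x_i(t)=0$ at some $t>0$, then $x_i$ has a minimum there, so $\dot x_i(t)=0$ and $x_j(t)=0$ for all $j\in\mathcal N_i$. Connectivity would give $x(t)=0$, which is impossible because positive entries stay positive. The third inequality follows from the first two.

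We use the following textbook facts.

**Lemma 4** [9, Ch. 8]. *Let $P,Q$ be nonnegative square matrices and let $u\gg0$.*

1. *If $P\le Q$, then $\rho(P)\le\rho(Q)$.*
2. *If $Pu\le\mu u$, then $\rho(P)\le\mu$. If $Pu\ge\mu u$, then $\rho(P)\ge\mu$.*
3. *An irreducible Metzler matrix $N$ has a unique left eigenvector $p\gg0$ for $\sigma(N)$ with $p^\top\mathbf 1=1$.*

**Corollary 1.** *Under Assumptions 1 and 2, $\limsup_{t\to\infty}R_o(t)<1$.*

*Proof.* By (5), the vector $v$ in (4) satisfies $v\gg0$. For $t\ge T$,

$$
K(t)v=v+G(o(t))^{-1}M(t)v\le\big(1-\lambda/\max_i\gamma_i\big)v.
$$

Apply Lemma 4(2). ∎

### C. Peak Infection Time

Let $p(t)$ be the eigenvector that Lemma 4(3) assigns to $M(t)$.

**Definition 1** [1, Def. 2]. A time $t_p>0$ is a *peak infection time* if $f(t)=p(t_p)^\top x(t)$ increases on some interval ending at $t_p$ and decreases on some interval starting at $t_p$.

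The claim of [1, Thm. 1] is that, at every peak infection time, $R_o(t_p)=1$ and

$$
R_o>1\ \text{just before }t_p,\qquad R_o<1\ \text{just after }t_p. \tag{6}
$$

Example 2 shows that (6) can fail. A corrected statement is as follows.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *Every peak infection time $t_p$ satisfies $R_o(t_p)=1$.*
2. *If $t_p>0$, $R_o(t_p)=1$, and $\dot o(t_p)\ge0$, then $t_p$ is a peak infection time and (6) holds.*
3. *If $\dot o(0)\ge0$, for instance if $o(0)=0$, then $\dot o(t)\ge0$ for all $t\ge0$. In this case there is exactly one peak infection time if $R_o(0)>1$, and none otherwise.*

*Proof.* 1) At any time, $q=G(o)p\gg0$ satisfies $K^\top q=q+\sigma(M)p$. By Lemma 4(2), $R_o-1$ has the sign of $\sigma(M)$. Also,

$$
\dot f(t_p)=\sigma(M(t_p))\,f(t_p),\qquad f(t_p)>0.
$$

Thus $\dot f(t_p)=0$ if and only if $R_o(t_p)=1$.

2) For $j\in\mathcal N_i$, the entry $K_{ij}$ is $s_i$ times a smooth, positive, nonincreasing function of $o_i$. By (5), its time derivative at $t_p$ is negative. All other entries vanish. For each $t$ just after $t_p$, we therefore have $K(t)\le\theta K(t_p)$ for some $\theta<1$. For each $t$ just before $t_p$, we have $K(t)\ge\theta K(t_p)$ for some $\theta>1$. Lemma 4(1) gives (6).

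Likewise, $\dot M(t_p)$ is nonpositive and nonzero. Since $p(t_p)^\top M(t_p)=0$, we have $\dot f(t_p)=0$ and

$$
\ddot f(t_p)=p(t_p)^\top\dot M(t_p)\,x(t_p). \tag{7}
$$

The right side is negative, so $t_p$ is a peak infection time.

3) Differentiating (1) gives $\ddot o+(\bar L+I)\dot o=-\dot s\ge0$, so $\dot o\ge0$ by Lemma 1. Hence $K$ and $R_o$ are nonincreasing. By 1) and 2), the peak infection times are exactly the positive times at which $R_o=1$, and (6) holds at each of them. There is thus at most one, and there is none if $R_o(0)\le1$. If $R_o(0)>1$, one exists by continuity and Corollary 1. ∎

## IV. Examples

Both examples are exact calculations. Each has two communities, joined in both directions in both graphs, with unit opinion weights and $\gamma_{\min}=1$. Each satisfies [1, Assumption 1] and our Assumption 2.

**Example 1 (the worst-case reproduction number can stay above one).** The convergence argument in [1] uses a time at which $R_{\max}(t)=\rho(G_{\min}^{-1}\tilde S(t)B)$ is below one. Take

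$$
\beta_{12}=\beta_{21}=\beta_{\min}=4,\quad \gamma_1=\gamma_2=7,\quad s_i(0)=o_i(0)=\tfrac12,\quad x_i(0)=\tfrac1{10}.
$$

By symmetry, the two communities have equal states. Since $\dot o(0)=0$, Theorem 2(3) gives $o_i\ge1/2$, while $s_i\le1/2$. Therefore

$$
\frac{d}{dt}(s_i-x_i)=(1+6o_i-8s_i)x_i\ge0.
$$

It follows that $s_i\ge2/5$, and so $R_{\max}(t)=4s_i(t)\ge8/5$ for all $t$. The required time does not exist, although Theorem 1 applies to this trajectory.

**Example 2 (the effective reproduction number can rise through one at a peak).** Take $\beta_{12}=\beta_{21}=\beta_{\min}=8$, $\gamma_1=7$, and $\gamma_2=5$. Consider the state

$$
s=\big(\tfrac12,\tfrac12\big),\qquad x=\big(\tfrac1{100},\tfrac1{200}\big),\qquad o=\big(\tfrac12,\tfrac34\big).
$$

It lies in the interior of $\Delta$. Solving (1) backward for a short time shows that an admissible trajectory reaches it at some $t_p>0$. The recovery rates are $g_1=1+6o_1$ and $g_2=1+4o_2$. At $t_p$,

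$$
g=(4,4),\quad \dot s=\big(-\tfrac1{50},-\tfrac1{25}\big),\quad \dot o=\big(\tfrac14,-\tfrac12\big),\quad \dot g=\big(\tfrac32,-2\big),
$$

$$
M=\begin{pmatrix}-4&4\\4&-4\end{pmatrix},\qquad
\dot M=\begin{pmatrix}-3/2&-4/25\\-8/25&2\end{pmatrix},\qquad
p=\big(\tfrac12,\tfrac12\big).
$$

Thus $\dot f(t_p)=0$, and (7) gives $\ddot f(t_p)=-9/2000<0$. Hence $t_p$ is a peak infection time. On the other hand, $R_o^2=64s_1s_2/(g_1g_2)$, so $R_o(t_p)=1$ and

$$
2\dot R_o(t_p)=\frac{\dot s_1}{s_1}+\frac{\dot s_2}{s_2}-\frac{\dot g_1}{g_1}-\frac{\dot g_2}{g_2}
=-\frac1{25}-\frac2{25}-\frac38+\frac12=\frac1{200}>0.
$$

Both inequalities in (6) are reversed. The proof in [1] replaces $p(t_p)$ by $p(t)$ for $t$ near $t_p$. The resulting error can be of order $|t-t_p|$, the same order as the quantity whose sign is sought.

## V. Conclusion

Exponential convergence in the model of [1] follows from the comparison principle, a one-sided bound on the opinions, and one weighted integral of the infected states. It holds on arbitrary graphs under Assumption 1. Under Assumption 2 as well, every peak occurs at $R_o=1$, and the crossing is downward if $\dot o\ge0$ at the peak. The bound on the opinions depends on their interactions being cooperative, so antagonistic interactions would require a further argument.

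## References

Statement numbers in [1], [4], and [6] refer to the arXiv versions.

[1] B. She, H. C. H. Leung, S. Sundaram, and P. E. Paré, "Peak infection time for a networked SIR epidemic with opinion dynamics," in *Proc. 60th IEEE Conference on Decision and Control*, 2021. arXiv:2109.14135.

[2] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annual Reviews in Control*, vol. 44, pp. 116–128, 2017.

[3] A. R. Hota, J. Godbole, and P. E. Paré, "A closed-loop framework for inference, prediction and control of SIR epidemics on networks," arXiv:2006.16185, 2020.

[4] L. Almeida, P.-A. Bliman, G. Nadin, B. Perthame, and N. Vauchelet, "Final size and convergence rate for an epidemic in heterogeneous population," *Mathematical Models and Methods in Applied Sciences*, vol. 31, no. 5, pp. 1021–1051, 2021. arXiv:2010.15410.

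[5] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "On the dynamic behavior of the network SIR epidemic model," arXiv:2309.14583, 2023.

[6] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "Network behavioral-feedback SIR epidemic model," arXiv:2507.03852, 2025.

[7] A. Rantzer, "Scalable control of positive systems," *European Journal of Control*, vol. 24, pp. 72–80, 2015.

[8] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
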